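# How many neurons reconcile cued recall with optimal generalization: an exact exponent for linear teachers and Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear student that memorizes noisy experiences generalizes badly, and this conflict has been proposed to explain why unpredictable memories remain in the hippocampus. Here we determine how quickly the conflict disappears as the student gains neurons. We consider a noisy linear teacher, isotropic Gaussian inputs, and a number of episodes proportional to the input dimension. The student has $K$ first-layer neurons and an arbitrary readout, and it must recall past outputs from noisy cues to a prescribed accuracy. We prove that its least possible excess over the Bayes generalization error is $e^{-(\Lambda+o(1))K}$, where the input dimension tends to infinity before $K$, and we compute $\Lambda$ at every load and every cue correlation $0<\rho<1$. Above a critical load, each synapse supplies exactly $\frac12\log\frac1{1-\rho^2}$ nats of evidence for recognizing stored episodes. Hebbian weights attain this recognition limit when memory indices are chosen by dirty-paper coding. Below the critical load, the value per synapse is strictly smaller.

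## INTRODUCTION

A memory system has to reproduce particular experiences and also predict new ones. Sun, Advani, Spruston, Saxe and Fitzgerald [1] studied the tension between these tasks in a teacher-student-notebook model. Their linear student overfits if it absorbs everything that the notebook replays, so consolidation should stop early. The unpredictable part of each episode then stays in a Hopfield notebook whose size grows with the number of episodes.

More expressive models can both memorize and generalize [2–4], but results of this kind do not identify the least number of neurons that any network needs. Classical constructions memorize $P$ patterns in $N$ dimensions with order $P/N$ neurons [5], without controlling predictions on new inputs. Laws of robustness bound the Lipschitz constant of a memorizing network [6–8], but not its generalization error.

The closest mathematical work concerns projection pursuit, which asks how non-Gaussian a low-dimensional projection of a Gaussian cloud can look [9,10]. Montanari and Zhou [11] proved outer bounds that combine Wasserstein distance with relative entropy, up to unspecified constants, and applied them to narrow networks. They later gave algorithmic inner bounds and a conjectural Parisi formula for the optimum [12]. Huang, Sellke and Sun [13] studied the algorithmic threshold for one-dimensional projections.

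Here we determine the largest relative entropy per dimension of a Gaussian-smoothed projection, in the limit of many projection dimensions, and attain it with a polynomial-time algorithm. To our knowledge, this value was not previously known. It gives the exact exponential rate at which added neurons remove the cost of memorization.

## RESULTS

### Formalizing cued recall in a student of width $K$

We use the teacher of [1], with inputs rescaled. There are $P$ episodes

$$x^\mu\sim\mathcal N(0,I_N),\qquad y^\mu=\bar w\cdot x^\mu+\epsilon^\mu,$$

where $\bar w\sim\mathcal N(0,\sigma_w^2I/N)$, $\epsilon^\mu\sim\mathcal N(0,\sigma_\epsilon^2)$ and the inputs are all independent. Both variances are positive and sum to one, and $P/N\to\alpha\in(0,\infty)$.

A *student of width $K$* is a function $f(x)=\Phi(Wx)$, with $W\in\mathbb R^{K\times N}$ and $\Phi$ measurable. Both may depend on the episodes in any way. This includes every feedforward network whose first layer has $K$ neurons, whatever its depth, activation functions or weight precision.

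Let $\hat w$ be the posterior mean of $\bar w$, which is the optimally regularized ridge estimate. Given the episodes, the generalization error of $f$ exceeds the Bayes error by exactly

$$\Delta(f)=\mathbb E_{x\sim\mathcal N(0,I)}\big(f(x)-\hat w\cdot x\big)^2 .$$

With perfect cues, memorization costs nothing, because a readout can be altered at $P$ isolated points. We therefore test recall with noisy cues $\tilde x^\mu=\rho x^\mu+\sqrt{1-\rho^2}\,Z$, where $0<\rho<1$ and $Z$ is a fresh standard Gaussian vector. We write

$$E_m(f)=\frac1P\sum_\mu\mathbb E_Z\big(y^\mu-f(\tilde x^\mu)\big)^2,\qquad s=\frac{1-\rho^2}{\rho^2}.$$

The Bayes student recalls episode $\mu$ with error

$$\ell_\mu=(y^\mu-\rho\,\hat w\cdot x^\mu)^2+(1-\rho^2)\|\hat w\|^2 .$$

The empirical law of these errors converges to that of $b_0+b_1Z_1^2$, where $Z_1\sim\mathcal N(0,1)$ and $b_0,b_1>0$ depend on the load, the cue and the teacher's predictability (Supplementary Material 4). Define

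$$\delta(p)=\mathbb E\big[(b_0+b_1Z_1^2)\,\mathbf 1\{|Z_1|\le\tau_p\}\big],\qquad\text{where }\Pr(|Z_1|>\tau_p)=p.$$

This is the memory error left if the worst-recalled fraction $p$ of the episodes is corrected. As $p$ runs over $(0,1)$, it takes every value strictly between zero and the memory error of the Bayes student.

### The cost of memory falls exponentially with width

Put $r=\alpha^{-1/2}$, $\lambda_+=(1+r)^2$ and $\varphi(\zeta)=\zeta-1-\log\zeta$. Let

$$\psi(\zeta)=\begin{cases}\varphi(\zeta),&0<\zeta\le1+r,\\[2pt] \varphi(1+r)-r^2\log\dfrac{\lambda_+-\zeta}{r(1+r)},&1+r<\zeta<\lambda_+,\end{cases}$$

$$J(u,V)=r^2\log\Big(1+\frac1u\Big)+\varphi\Big(\frac su\Big)-\psi\Big(\frac V{1+u}\Big)+\varphi\Big(\frac V{1+s}\Big),$$

$$\Lambda(\alpha,s)=\frac12\,\min_{u\ge s}\ \max_{0<V<(1+u)\lambda_+}J(u,V).\tag{1}$$

**Theorem 1.** *Fix $\alpha$, $\rho$, $\sigma_\epsilon^2$ and $p\in(0,1)$. Let $\Delta_K$ be the infimum of $\Delta(f)$ over students of width $K$ with $E_m(f)\le\delta(p)$. For every $\eta>0$ and every sufficiently large fixed $K$, with probability tending to one as $N\to\infty$,*

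$$\Big|\frac1K\log\frac1{\Delta_K}-\Lambda(p\alpha,s)\Big|\le\eta .$$

*Moreover,*

$$\Lambda(\alpha,s)\le\frac1{2\alpha}\log\frac1{1-\rho^2},\quad\text{with equality exactly when}\quad\alpha\ge\frac{\rho^4}{(1-\rho^2)^2}.\tag{2}$$

When the stored load $p\alpha$ is above this threshold, the width needed for excess error $\Delta\to0$ is therefore

$$K=(2+o(1))\,p\alpha\,\frac{\log(1/\Delta)}{\log\big(1/(1-\rho^2)\big)} .$$

For example, at $p\alpha=1$ and $\rho^2=1/2$, the cost of memory asymptotically halves with every two added neurons. Predictability enters the exponent only through the fraction $p$ needed to meet the recall target.

### Familiarity is the limiting resource

A student with small $\Delta$ can depart from the Bayes prediction only on a set that new inputs rarely visit. The cues of the episodes it corrects must nevertheless fall in that set. Its first layer must thus make those cues look as different as possible from new inputs.

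For an $n\times N$ matrix $X$ with rows $x^\mu$, and $W$ with $K$ orthonormal rows, let

$$\nu_W=\frac1n\sum_{\mu=1}^n\mathcal N(Wx^\mu,sI_K),\qquad\gamma=\mathcal N(0,(1+s)I_K).$$

These are the laws of the first-layer response, divided by $\rho$, to a stored cue and to a new input.

**Theorem 2.** *Let $X$ have independent standard Gaussian entries, with $n/N\to\alpha\in(0,\infty)$, and fix $s,\eta>0$.*

*(i) For every fixed $K$, with probability tending to one, $\sup_W\mathrm{KL}(\nu_W\|\gamma)\le K\Lambda(\alpha,s)+\eta$.*

*(ii) For every sufficiently large fixed $K$, there is a set $A\subset\mathbb R^K$, independent of $N$, with $\gamma(A)\le e^{-K(\Lambda(\alpha,s)-\eta)}$ and the following property. A randomized algorithm using $\mathrm{poly}(N)$ real arithmetic operations finds, with probability tending to one, a matrix $W$ with $\nu_W(A)\ge1-\eta$.*

Since $\mathrm{KL}(\nu_W\|\gamma)\ge\nu_W(A)\log(1/\gamma(A))-\log2$, the largest relative entropy per neuron tends to $\Lambda$. In the equality regime of (2), the total $nK\Lambda$ amounts to $\frac12\log\frac1{1-\rho^2}$ nats for each of the $KN$ synapses.

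### Hebbian weights with chosen indices are optimal at high load

The notebook in [1] gives each episode a random index $\xi^\mu$ and stores $\sum_\mu\xi^\mu x^{\mu\top}$, up to centering. With indices independent of the inputs, our calculation yields $\rho^2/2$ nats per synapse, because crosstalk from the other episodes acts as noise.

This crosstalk is known during learning. Costa's dirty-paper theorem [14] shows that a transmitter can neutralize known interference by choosing among many codewords with the same meaning. We treat the episodes as the receivers of a multi-antenna broadcast channel [15]. Each index is selected, near one shared codebook, in light of the indices already assigned.

When $\alpha\ge\rho^4/(1-\rho^2)^2$, the resulting weights are still Hebbian, up to a $K\times K$ normalization that the readout can absorb. Below this load, our construction uses ridge regression of the indices on the inputs. It also places a positive share of the weight norm near the top of the input spectrum.

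## DISCUSSION

In this model, the conflict between memory and generalization depends strongly on the width of the student. A number of neurons independent of $N$ and $P$ suffices for any fixed recall accuracy and any fixed tolerance above the Bayes error. Theorem 1 also shows that no readout or learning rule improves the exponent $\Lambda$. An exponent-optimal student stores the episodes that the Bayes student recalls worst, and leaves the others to the learned rule.

These results do not make the notebook redundant. Our student recalls outputs only, whereas the notebook of [1] also reconstructs inputs. Our index assignment needs the whole batch, which must be held somewhere during learning. The unrestricted readout strengthens the lower bound, but the construction uses a codebook that is exponential in $K$, although independent of $N$.

The limit $N\to\infty$ is taken before $K\to\infty$, and we do not determine the optimum at small width. The algorithm of Theorem 2 is explicit, but one step in deriving the student of Theorem 1 from it proves existence only.

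## METHODS

**Conventions.** Logarithms are natural, $H$ is differential entropy, and matrix norms are operator norms unless marked $F$. "With high probability" refers to $N\to\infty$ with all other parameters fixed. Write $\Sigma=X^\top X/n$ and $\Omega=XX^\top/n$. Averages over their limiting spectra are denoted $\langle\cdot\rangle$ and $\langle\cdot\rangle'$, so that $\langle\chi\rangle'=r^2\langle\chi\rangle$ whenever $\chi(0)=0$.

**Standard tools.** We use the following facts [16,17], together with the Gaussian Poincaré inequality.

- **(F1)** The spectrum of $\Sigma$ converges to the Marchenko–Pastur law, and $\|\Sigma\|\to\lambda_+$. For large $|t|$, the transform $S=\langle(t-\lambda)^{-1}\rangle$ satisfies $t=1/S+1/(1-r^2S)$.
- **(F2)** Under Haar measure on $SO(n)$, a function that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. Consequently, for continuous $\chi$, all diagonal entries of $\chi(\Omega)$ converge uniformly in probability to $\langle\chi\rangle'$.
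- **(F3)** If a set has standard Gaussian measure at least $1/2$, a standard Gaussian point is farther than $t$ from it with probability at most $e^{-t^2/2}$.
- **(F4)** By Cauchy–Schwarz, in any dimension, $\mathcal N(x,sI)(A)\le e^{\|x-x'\|^2/2s}\,\mathcal N(x',sI)(A)^{1/2}$.

# Supplementary Material

## 1 The exponent

### 1.1 Three spectral identities

For $\max(0,1-r^2)<\zeta\le1+r$, let

$$B_\zeta(\lambda)=1+\alpha(\zeta-1)(1-\lambda/\zeta).$$

Then $B_\zeta>0$ on $[0,\lambda_+)$, and

$$\langle1/B_\zeta\rangle=1,\qquad\langle\lambda/B_\zeta\rangle=\zeta,\qquad\langle\log B_\zeta\rangle=\alpha\varphi(\zeta).\tag{S1}$$

To verify this for $\zeta\ne1$, write $B_\zeta=S(t-\lambda)$ with $S=\alpha(\zeta-1)/\zeta$ and $t=\zeta+1/S$. Here $\zeta=1/(1-r^2S)$. We have $t<0$ for $\zeta<1$, and $t\ge\lambda_+$ for $\zeta>1$, with equality only at $\zeta=1+r$.

The first identity follows from (F1) near $\zeta=1$. It extends by analytic continuation, and to the endpoint by monotone convergence. The second follows by expanding $\langle B_\zeta/B_\zeta\rangle=1$. The first two give $\partial_\zeta\langle\log B_\zeta\rangle=\alpha(1-1/\zeta)$, which proves the third. In particular,

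$$\langle\log(\lambda_+-\lambda)\rangle=\log\big(r(1+r)\big)+\alpha\varphi(1+r).\tag{S2}$$

### 1.2 The saddle point

Fix $u\ge s$ and put $\zeta=V/(1+u)$. For $\zeta\le1+r$ we have $\partial_VJ=\frac1{1+s}-\frac1{1+u}\ge0$. For larger $\zeta$,

$$\partial_VJ=\frac1{1+s}-\frac1{1+u}\Big[\frac1\zeta+\frac{r^2}{\lambda_+-\zeta}\Big].$$

The bracket increases strictly from $1$ to $\infty$ on $[1+r,\lambda_+)$. Hence $j(u)=\max_VJ(u,V)$ is attained at the unique zero in that interval. Evaluating there,

$$j'(u)=\frac{r^2\lambda_+}{(1+u)(\lambda_+-\zeta)}-\frac{r^2-1+s/u}u=\lambda_+\Big(\frac1{1+s}-\frac1V\Big)-\frac{r^2-1+s/u}u.\tag{S3}$$

Since $V\ge(1+r)(1+s)$, we obtain

$$j'(u)\ge\frac{r(1+r)}{1+s}-\frac{r^2}u,$$

with equality as $u\downarrow s$. So the minimum of $j$ is attained in $[s,1+s]$, and $\Lambda$ is continuous in $\alpha$.

If $s\ge r$, the minimum is $j(s)=r^2\log(1+1/s)$. If $s<r$, then $j'(s+)<0$, so the minimum is strictly smaller and occurs where $j'(u)=0$. This proves (2).

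From now on $u$ is such a minimizer and $\zeta_0=s/u$. In both cases $\max(0,1-r^2)<\zeta_0\le1$; when $s<r$, this follows from (S3).

### 1.3 Matching filters

For continuous $g>0$ and $h$ on $[0,\infty)$ with $\langle\lambda h^2g\rangle'=1$, define

$$V=s+\langle\lambda^2h^2g\rangle',\qquad D_0=s+\langle(1-\lambda h)^2g\rangle',$$

$$2\Lambda_0(g,h)=\varphi\Big(\frac V{1+s}\Big)+\langle\log g\rangle'-\log D_0 .$$

**Lemma 1.** *For every $\eta>0$ there is such a pair with $\Lambda_0(g,h)\ge\Lambda-\eta$. If $s\ge r$, then $h$ can be taken constant.*

*Proof.* We first choose parameters.

- If $s\ge r$, put $\zeta_1=1+r^2/s$, $u_1=1+s$ and $V_*=u_1\zeta_1$.
- If $s<r$, let $V_*=(1+u)\zeta$ be the maximizer above, and put $\zeta_1=1+r$ and $u_1=(1+u)(\lambda_+-\zeta)/(r(1+r))$.

Let $\theta=1+u-u_1$, which is zero in the first case and positive in the second. In both cases, substitution gives

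$$u_1\zeta_1+\theta\lambda_+=V_*,\qquad2\Lambda=\varphi\Big(\frac{V_*}{1+s}\Big)+r^2\log\frac{u_1}u+\varphi(\zeta_0)-\varphi(\zeta_1).\tag{S4}$$

We also have $B_{\zeta_0}(0)/u=B_{\zeta_1}(0)/u_1$. In the first case both sides are $1/s$, and in the second this is the equation $j'(u)=0$. We may therefore write

$$B_{\zeta_0}/u=a+b\lambda,\qquad B_{\zeta_1}/u_1=a-b'\lambda,$$

with $a,b'>0$ and $b\ge0$. Note that $b=0$ when $s\ge r$. Set $d=b+b'$ and

$$h=\frac d{a+b\lambda},\qquad g_*=\frac\alpha d\cdot\frac{a+b\lambda}{a-b'\lambda}.$$

Then

$$\lambda h^2g_*=\alpha\Big[\frac1{a-b'\lambda}-\frac1{a+b\lambda}\Big],\qquad(1-\lambda h)^2g_*=\frac\alpha d(1-\lambda h).$$

By (S1),

$$\langle\lambda h^2g_*\rangle'=1-\theta,\qquad s+\langle\lambda^2h^2g_*\rangle'=u_1\zeta_1,\qquad s+\langle(1-\lambda h)^2g_*\rangle'=\alpha/d,$$

$$\langle\log g_*\rangle'-\log(\alpha/d)=r^2\log(u_1/u)+\varphi(\zeta_0)-\varphi(\zeta_1).$$

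Now take $\min(g_*,m)$ on $[0,\lambda_+]$, extended constantly to the right. Add a continuous nonnegative bump, supported within $1/m$ of $\lambda_+$, that contributes $\theta$ to $\langle\lambda h^2g\rangle'$. Rescale by a factor $1+o(1)$, as $m\to\infty$, so that this average equals one.

The bump contributes $\theta\lambda_++o(1)$ to $V$ and can only increase $\langle\log g\rangle'$. It contributes $o(1)$ to $D_0$, because $\lambda_+h(\lambda_+)=1$ whenever $\theta>0$. By (S4), $\liminf_m\Lambda_0\ge\Lambda$. ∎

## 2 No projection exceeds the exponent

We prove Theorem 2(i). Noise in the cue can be imitated by noise in the weights. One good weight matrix therefore produces a large volume of matrices with atypical responses, and a first-moment estimate limits that volume. Optimizing the covariance of the added noise is in the spirit of Sato's bound [18].

### 2.1 A finite family of test densities

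**Lemma 2.** *Fix $K,s,C_0,\eta$. There is a finite family $\mathcal Q$ of probability densities on $\mathbb R^K$, each with Lipschitz logarithm, with the following property. Whenever $\nu=\pi*\mathcal N(0,sI)$ and $\int\|z\|^2d\pi\le C_0$, some $q\in\mathcal Q$ satisfies $-\int\log q\,d\nu\le H(\nu)+\eta$.*

*Proof.* Let $q_0\propto e^{-\|z\|}$. Let $\pi'$ range over a finite net, in the quadratic Wasserstein distance $\mathcal W_2$, of the probability measures on the ball of radius $R$. Put

$$q=(1-\omega)\,\pi'*\mathcal N(0,sI)+\omega q_0 .$$

The gradient of the first term has Gaussian decay, so $\log q$ is Lipschitz.

Split $\pi=(1-t)\pi_{\rm in}+t\pi_{\rm out}$ at radius $R$, so that $t\le C_0/R^2$, and split $\nu$ accordingly. Convexity of relative entropy gives

$$-\int\log q\,d\nu\le(1-t)\Big[H(\nu_{\rm in})+\frac{\mathcal W_2^2(\pi_{\rm in},\pi')}{2s}-\log(1-\omega)\Big]-t\int\log(\omega q_0)\,d\nu_{\rm out}.$$

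The last term is $O(R^{-2}\log(1/\omega)+R^{-1})$. Concavity of entropy gives $H(\nu)\ge(1-t)H(\nu_{\rm in})+tH(\mathcal N(0,sI))$. Choose $\omega$ small, then $R$ large, then the net fine. ∎

Fix $K$ and $\eta$, and take $\mathcal Q$ for $C_0=K(\lambda_++1)$. Let $\omega$ now be sufficiently small in terms of $\eta$ and $\mathcal Q$. Let $\mathbf V=(V_1,\dots,V_K)$ range over a finite $\omega$-net of $[s,s+\lambda_++\omega]^K$. Each ratio $V_k/(1+u)$ lies in a fixed compact subset of $(0,\lambda_+)$, because $u\ge s$. Let $t$ range over a finite grid of spacing $\eta$, covering a neighborhood of the bounded range of $H(\nu_W)$.

Let $\mathcal T(\mathbf V)$ be the set of $K\times N$ matrices $\tilde W$, with rows $\tilde w_k$, such that

$$\big|\|\tilde w_k\|^2-(1+u)\big|\le\omega\ \text{ for all }k,\qquad\|\tilde W\Sigma\tilde W^\top-\operatorname{diag}\mathbf V\|\le2\omega .$$

Let $\mathcal T(\mathbf V,q,t)$ be the subset on which $-\frac1n\sum_\mu\log q(\tilde Wx^\mu)\le t$.

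### 2.2 An upper bound on volume

Consider one row, and put $\zeta=V_k/(1+u)$. With high probability, the set of its permitted values satisfies

$$\frac2N\log\operatorname{vol}\le\log\frac{2\pi e(1+u)}N-\alpha\psi(\zeta)+\eta.\tag{S5}$$

Suppose first that $\zeta\le1+r$. For fixed $w$, the ratio $w^\top\Sigma w/\|w\|^2$ has law $\chi_n^2/n$. It lies within $O(\omega)$ of $\zeta$ with probability at most $e^{-n(\varphi(\zeta)/2-O(\omega))}$. Integrating over the ball of squared radius $1+u+\omega$ and applying Markov's inequality gives (S5).

If $\zeta>1+r$, the row lies in the ellipsoid

$$w^\top\big((\lambda_++\omega)I-\Sigma\big)w\le(1+u)(\lambda_+-\zeta)+O(\omega),$$

whose volume obeys (S5) by (F1) and (S2).

Next condition on $\Sigma$, which determines $\mathcal T(\mathbf V)$, and fix $\tilde W$ in that set. By rotational invariance,

$$X\tilde W^\top\overset d=\Theta\,(n\tilde W\Sigma\tilde W^\top)^{1/2},$$

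where $\Theta$ is a uniformly distributed $n\times K$ matrix with orthonormal columns. Realize $\Theta$ through the polar decomposition $\mathbf Z=\Theta(\mathbf Z^\top\mathbf Z)^{1/2}$ of a standard Gaussian matrix. The event $\|\mathbf Z^\top\mathbf Z/n-I\|\le\omega$ is independent of $\Theta$ and has probability at least $1/2$ for large $n$.

On this event, $\mathbf Y=\mathbf Z(\operatorname{diag}\mathbf V)^{1/2}$ is within Frobenius distance $O(\omega\sqrt n)$ of the response matrix. The density of $\mathbf Y$ there is at most $e^{-n(H_{\mathbf V}-O(\omega))}$, where

$$H_{\mathbf V}=\frac12\sum_k\log(2\pi eV_k).$$

The $n\times K$ matrices whose rows give $-\log q$ an average of at most $t'$ have Lebesgue measure at most $e^{nt'}$, since $q^{\otimes n}$ integrates to one. As $\log q$ is Lipschitz, we conclude that

$$\Pr\big(\tilde W\in\mathcal T(\mathbf V,q,t)\mid\Sigma\big)\le2e^{n(t-H_{\mathbf V}+\eta)}.$$

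Integrate over $\mathcal T(\mathbf V)$ and apply Markov's inequality and (S5). With high probability, for all of the finitely many triples,

$$\log\operatorname{vol}\mathcal T(\mathbf V,q,t)\le\frac N2\sum_k\Big[\log\frac{2\pi e(1+u)}N-\alpha\psi\Big(\frac{V_k}{1+u}\Big)\Big]+n(t-H_{\mathbf V})+O(\eta N).\tag{S6}$$

### 2.3 A lower bound on volume

Put $\Gamma=(u/N)B_{\zeta_0}(\Sigma)^{-1}$. Since $\zeta_0\le1$, we have $\|\Gamma\|=O(1/N)$. By (S1) and (F2), in probability,

$$\operatorname{tr}\Gamma\to u,\qquad\max_\mu|x^{\mu\top}\Gamma x^\mu-s|\to0,\qquad\frac1N\log\det(N\Gamma)\to\log u-\alpha\varphi(\zeta_0).$$

Fix $X$ for which these approximations, (S6) and $\|\Sigma\|\le\lambda_++\omega$ hold. Take any $W$ with orthonormal rows. Rotating its rows does not change $\mathrm{KL}(\nu_W\|\gamma)$, so assume that $W\Sigma W^\top$ is diagonal. Choose $\mathbf V$ within $\omega$ of the diagonal of $W\Sigma W^\top+sI$, choose $q$ for $\nu_W$ by Lemma 2, and choose $t\in[H(\nu_W)+2\eta,H(\nu_W)+3\eta]$.

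Form $\tilde W$ by adding an independent $\mathcal N(0,\Gamma)$ vector to each row of $W$. The quadratic forms defining $\mathcal T(\mathbf V)$ have variance $O(1/N)$. Their means are $1+u+o(1)$ and $W\Sigma W^\top+sI+o(1)$. The average of $-\log q(\tilde Wx^\mu)$ has mean $-\int\log q\,d\nu_W+o(1)$. Its variance is $O(1/n)$ by the Poincaré inequality, because $\|X\Gamma^{1/2}\|=O(1)$.

Thus $\tilde W\in\mathcal T(\mathbf V,q,t)$ with probability $1-o(1)$, uniformly in $W$. Also with probability $1-o(1)$, the density of $\tilde W$ at its realized value is at most $e^{-KH(\mathcal N(0,\Gamma))+\eta N}$. Hence

$$\log\operatorname{vol}\mathcal T(\mathbf V,q,t)\ge\frac{KN}2\Big[\log\frac{2\pi eu}N-\alpha\varphi(\zeta_0)\Big]-O(\eta N).\tag{S7}$$

The second moments of $\nu_W$ give

$$\mathrm{KL}(\nu_W\|\gamma)=H_{\mathbf V}-H(\nu_W)+\frac12\sum_k\varphi\Big(\frac{V_k}{1+s}\Big)+O(\omega).$$

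Comparing (S6) with (S7) now yields

$$\mathrm{KL}(\nu_W\|\gamma)\le\frac12\sum_kJ(u,V_k)+O(\eta)\le K\Lambda+O(\eta).$$

The implied constant depends only on $K,\alpha,s$, so Theorem 2(i) follows. ∎

## 3 A construction that attains the exponent

We prove Theorem 2(ii). Sequential covering and time sharing between encoding orders come from broadcast coding [14,15,19]. The additional requirement here is that all $n\to\infty$ episodes share one finite codebook, since the readout does not know which episode is being cued.

### 3.1 A shared codebook

**Lemma 3.** *Fix $T,R>0$ and $0<v_-\le v_+$. There are $\eta_k\to0$ and, for large $k$, sets $\mathcal C_R\subset\mathbb R^k$ of size at most $e^{k(R+\eta_k)}$ with the following property. Whenever $v\in[v_-,v_+]$ and $c\in\mathbb R^k$ satisfy*

$$\mathrm{KL}\big(\mathcal N(c,vI)\,\|\,\mathcal N(0,TI)\big)\le kR,\tag{S8}$$

*there is a finitely supported random vector $m$ with $\mathbb Em=0$ and $\mathbb Emm^\top=I$, all of whose values satisfy*

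$$\big|\|m\|^2-k\big|\le\eta_kk,\qquad\operatorname{dist}(c+\sqrt v\,m,\ \mathcal C_R)\le\eta_k\sqrt k .$$

*Proof.* It suffices to obtain errors $O(\eta)$ for each fixed $\eta>0$. Condition (S8) forces $\|c\|^2=O(k)$. The admissible pairs therefore contain a net of size $e^{O(k)}$, with accuracy $\eta\sqrt k$ in $c$ and $\eta$ in $v$. Let $\mathcal C_R$ consist of $k^2$ independent batches, each of $\lceil e^{k(R+2\eta)}\rceil$ samples from $\mathcal N(0,TI)$.

Fix a net point, and let $\mathcal L$ be the likelihood ratio of the two Gaussians in (S8). Accept each sample with probability $\mathcal Le^{-k(R+\eta)}$ if this number is at most one, and reject it otherwise. Under $\mathcal N(c,vI)$, the event $\log\mathcal L>k(R+\eta)$ has exponentially small probability. Hence a batch contains at least $k^2$ accepted samples with probability $1-o(1)$. The first $k^2$ of them are within total variation $o(1)$ of independent vectors $c+\sqrt v\,Z_i$, with $Z_i$ standard Gaussian.

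With probability $1-o(1)$, the $Z_i$ have empirical mean $o(1)$, empirical covariance $I+o(1)$ in operator norm, and squared norms all equal to $k(1+o(1))$. Center and whiten them, and let $m$ be uniform on the resulting vectors. This $m$ has the required properties.

Each batch thus succeeds with probability at least $1/2$, and all batches fail with probability at most $2^{-k^2}$. A union bound covers the net. Any other admissible pair uses the vector $m$ of a nearby net point. ∎

### 3.2 Assigning indices and weights

Take $g,h$ from Lemma 1, with the associated $V$ and $D_0$. Put

$$G=g(\Omega),\qquad T=\langle g\rangle',\qquad\kappa=\langle\lambda hg\rangle'/T,\qquad D=V-\kappa^2T .$$

Then

$$\langle(\lambda h-\kappa)^2g\rangle'=D-s,\qquad VD_0-DT=(V-\kappa T)^2\ge0.\tag{S9}$$

With high probability, the spectrum of $G$ lies in a fixed interval $[v_-,v_+]\subset(0,\infty)$.

Fix a large integer $L$, and divide the neurons into $L$ groups of size $k$. We may assume $K=kL$, since fewer than $L$ leftover neurons can be ignored by the set $A$. Take codebooks $\mathcal C_R$ for the positive multiples $R$ of $1/L$ up to $\frac12\log(T/v_-)+2$.

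Group $l$ visits the episodes in cyclic order, shifted by $\lfloor ln/L\rfloor$. In that order, let $G=FF^\top$ be the Cholesky factorization, and let $v_j=F_{jj}^2\in[v_-,v_+]$. For $j=1,\dots,n$:

1. Compute $c_j=\sum_{i<j}F_{ji}m_i$.
2. Find the smallest available $R$ for which $(c_j,v_j)$ satisfies (S8), and draw $m_j$ as in Lemma 3. If there is none, draw $m_j$ uniformly from $\{\pm1\}^k$ and record the rate as infinite.
3. Give this episode the partial index $c_j+\sqrt{v_j}\,m_j$.

The groups use independent randomness. Concatenate their partial indices into $\xi^\mu\in\mathbb R^K$, and stack these as the rows of $\Xi$. Set

$$W^\circ=\frac1n\,\Xi^\top h(\Omega)X,\qquad W=(W^\circ W^{\circ\top})^{-1/2}W^\circ .$$

For constant $h$, the matrix $W^\circ$ is Hebbian. In general, $XW^{\circ\top}=\Omega h(\Omega)\Xi$.

### 3.3 Responses and rates

Condition on $X$. Within a group, each $m_j$ has mean zero and covariance $I$ given its predecessors. For fixed $t\in\mathbb R^n$,

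$$\Big\|\sum_jt_jm_j\Big\|^2-k\|t\|^2=\sum_jt_j^2(\|m_j\|^2-k)+2\sum_jt_j\,m_j\cdot\sum_{i<j}t_im_i .$$

The last term is a martingale sum with second moment at most $2k\|t\|^4$. Therefore

$$\mathbb E\,\Big|\frac1k\Big\|\sum_jt_jm_j\Big\|^2-\|t\|^2\Big|\le\big(\eta_k+\sqrt{2/k}\big)\|t\|^2.\tag{S10}$$

**Responses.** Each group's parts of $W^\circ x^\mu$ and of $W^\circ x^\mu-\kappa\xi^\mu$ have this form. The corresponding values of $\|t\|^2$ are diagonal entries of $(\lambda^2h^2g)(\Omega)$ and $((\lambda h-\kappa)^2g)(\Omega)$. By (F2) and (S9), they tend uniformly to $V-s$ and $D-s$. So for fixed $\omega>0$, each episode satisfies

$$\Big|\frac{\|W^\circ x^\mu\|^2}K-(V-s)\Big|\le\frac\omega2,\qquad\Big|\frac{\|W^\circ x^\mu-\kappa\xi^\mu\|^2}K-(D-s)\Big|\le\frac\omega2,\tag{S11}$$

except with a probability that vanishes as $N\to\infty$ and then $k\to\infty$.

**Rates.** By (S10), $\|c_j\|^2/k+v_j$ concentrates at $G_{jj}=T+o(1)$. The relative entropy in (S8), divided by $k$, equals

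$$\frac12\Big[\log\frac T{v_j}+\frac{\|c_j\|^2/k+v_j}T-1\Big].$$

The rate used is thus at most $\frac12\log(T/v_j)+2/L$, with an exceptional probability that vanishes in the same limit.

We have $v_j=\min\{t^\top Gt:\ t_j=1,\ t_i=0\text{ for }i>j\}$. Hence $\log v_j$ is $(1/v_-)$-Lipschitz in $G$ for the operator norm. By (F2), uniformly over positions and groups, $\log v_j=a_j+o(1)$, where $a_j$ is its mean given the spectrum of $\Omega$.

The $a_j$ are bounded and sum to $\log\det G$. They are nonincreasing, by exchangeability and because conditioning on more coordinates reduces a Gaussian variance. The $L$ positions of an episode are equally spaced up to rounding, so its average of $a_j$ is within $O(1/L)+o(1)$ of $\langle\log g\rangle'$. Except with vanishing probability, its average rate is therefore at most

$$\bar R=\tfrac12\big(\log T-\langle\log g\rangle'\big)+C/L,\tag{S12}$$

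where $C$ depends only on $v_\pm$.

**Normalization.** Let $M_l$ be the matrix whose rows are the $m_j$ of group $l$. The $(l,l')$ block of $W^\circ W^{\circ\top}$ is $M_l^\top Q_{ll'}M_{l'}$, where $Q_{ll'}$ depends only on $X$ and

$$\|Q_{ll'}\|=O(1/n),\qquad\operatorname{tr}Q_{ll}\to\langle\lambda h^2g\rangle'=1 .$$

For an entry of a diagonal block, split the sum into the terms $i=j$, $i<j$ and $i>j$. After centering, each part is a martingale sum of variance $O_k(\|Q_{ll}\|_F^2)=O_k(1/n)$. Entries of the other blocks are centered and obey the same bound, by independence. Thus $W^\circ W^{\circ\top}\to I$ in probability.

Call an episode *good* if it satisfies (S11) and its average rate is at most $\bar R$. For large $k$, and for $X$ in a set of high probability, a run has probability at least $1/2$ of producing at least $(1-\eta/2)n$ good episodes and $\|W^\circ W^{\circ\top}-I\|\le1/K$. These conditions can be checked, so $N$ independent runs find such an outcome with high probability. For that outcome $\|W-W^\circ\|_F^2\le1/K$. Normalization therefore moves all but an $O(1/K)$ fraction of the responses by at most one.

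### 3.4 The recognition set

Let $\mathcal C$ be the union of the products $\mathcal C_{R_1}\times\dots\times\mathcal C_{R_L}$ whose average rate is at most $\bar R$. The number of such products does not depend on $k$, so $|\mathcal C|\le e^{K(\bar R+o(1))}$. Every good index is within $o(\sqrt K)$ of $\mathcal C$. Define

$$A=\big\{z:\ \|z\|^2\ge K(V-\omega),\ \ \operatorname{dist}(z,\kappa\mathcal C)^2\le K(D+\omega)\big\}.$$

Adding $\mathcal N(0,sI)$ noise raises each normalized squared norm in (S11) by $s+o(1)$, with probability tending to one as $K\to\infty$. Hence $\nu_W(A)\ge1-\eta$ for large $K$.

Multiplying the total volume of the balls by the largest density of $\gamma$ on $A$ gives

$$\gamma(A)\le|\mathcal C|\Big(\frac{e(D+\omega)}{1+s}\Big)^{K/2}\exp\Big(-\frac{K(V-\omega)}{2(1+s)}\Big).$$

By (S12), up to an error $O(\omega+1/L)+o(1)$,

$$\frac2K\log\frac1{\gamma(A)}\ge\frac V{1+s}-1-\log\frac{DT}{1+s}+\langle\log g\rangle'.\tag{S13}$$

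By (S9), the right side is at least $2\Lambda_0(g,h)$. Lemma 1, followed by small $\omega$ and large $L$, completes the proof. ∎

For comparison, $g=1$ and $h=\sqrt\alpha$ give Hebbian weights with indices independent of the inputs. Then $T=1$, $D=1+s$ and $V=1+s+r^2$, so the right side of (S13) is $\rho^2/\alpha$. This is the value of $\rho^2/2$ nats per synapse quoted in the Results.

## 4 From familiarity to memory and generalization

We now prove Theorem 1. Here $X$ holds all $P$ inputs and $y$ all outputs. We divide cues and new inputs by $\rho$, so that their laws are $\mathcal N(x^\mu,sI)$ and $\mathcal N(0,(1+s)I)$.

Given $X$, both $(1-\rho^2)\|\hat w\|^2$ and $\|y-\rho X\hat w\|^2/P$ are Gaussian quadratic forms of variance $O(1/N)$. Their means converge by (F1), and the positive limits define $b_0$ and $b_1$.

The law of $y-\rho X\hat w$ is rotationally invariant. Its empirical distribution therefore tends to $\mathcal N(0,b_1)$, with bounded fourth moment. Likewise, the empirical distribution of $y$ tends to $\mathcal N(0,1)$, with bounded fourth moment. It follows that the smallest $(1-p)P$ of the $\ell_\mu$ sum to $P(\delta(p)+o(1))$.

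The choice of episodes to store depends on the data. We handle this with (F3), which covers all choices at once at the price of moving most inputs by a distance independent of $K$.

### 4.1 Lower bound on the cost

Fix $0<p'<p$, put $n=\lfloor p'P\rfloor$, and take $\eta$ small. Let $f$ be any student of width $K$ with $E_m(f)\le\delta(p)$. Then $f(x)-\hat w\cdot x$ is a function of $Wx/\rho$, for some $W$ with $K+1$ orthonormal rows. Let $A$ be the set where this function exceeds $\eta$ in absolute value, so that

$$\gamma(A)\le\Delta(f)/\eta^2 .$$

Let $\mathcal I=\{\mu:\ \mathcal N(Wx^\mu,sI)(A)\ge\eta\}$. Split each $\ell_\mu$ according to whether the cue's response lies in $A$. The Minkowski and Cauchy–Schwarz inequalities give

$$\frac1P\sum_{\mu\notin\mathcal I}\ell_\mu\le\big(\sqrt{\delta(p)}+\eta\big)^2+C\sqrt\eta,$$

with $C$ independent of $f$ and $K$. For small $\eta$ the right side is below $\delta(p')$. Hence $\mathcal I$ contains at least $n$ episodes, and we select $n$ of them.

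Call an $n\times N$ matrix *regular* if its matrix $\Sigma$ has norm at most $(1+(p'\alpha)^{-1/2})^2+1$ and all its $(K+1)$-dimensional projections satisfy

$$\mathrm{KL}(\nu_W\|\gamma)\le(K+1)\Lambda(p'\alpha,s)+1 .$$

A Gaussian matrix is regular with high probability, by Theorem 2(i). By (F3) and a union bound over at most $2^P$ subsets, with high probability every $n$-row submatrix of $X$ is within Frobenius distance $2\sqrt P$ of a regular matrix.

Let $x'^\mu$ be the rows of such a matrix for the selected episodes. Put $\nu_\mu=\mathcal N(Wx'^\mu,sI)$, and let $\nu$ be their average. All but $\eta n$ rows have moved by a squared distance of at most $4P/(\eta n)$. By (F4), those rows satisfy $\nu_\mu(A)\ge\eta'$, where $\eta'>0$ is independent of $K$ and $N$. In particular, $\gamma(A)>0$.

Let $U=\log(d\nu/d\gamma)$ and $\tau=\log\big(\eta\eta'/2\gamma(A)\big)$. We may assume $\tau>0$, since otherwise $\Delta(f)$ is bounded below by a constant. Then

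$$\nu(A\cap\{U\le\tau\})\le e^\tau\gamma(A)=\eta\eta'/2 .$$

By Markov's inequality, at least $(1-2\eta)n$ episodes have $\nu_\mu(U>\tau)\ge\eta'/2$. For these, Chebyshev's inequality applied to $U_+=\max(U,0)$ gives

$$\int U_+\,d\nu_\mu\ge\tau-\sqrt{2\operatorname{Var}_{\nu_\mu}(U_+)/\eta'} .$$

By convexity, the Fisher information of $\nu$ is at most $(K+1)/s$. Its second moment is $O(K)$ by regularity. The Poincaré inequality therefore bounds the average of the variances by $s\int\|\nabla U\|^2d\nu=O(K)$. The negative part of $U$ has integral at most one under $\nu$, so

$$(K+1)\Lambda(p'\alpha,s)+1\ge\int U\,d\nu\ge(1-2\eta)\tau-O(\sqrt K).$$

Finally, $\tau\ge\log(1/\Delta(f))-O(1)$, uniformly in $f$. Taking $p'$ close to $p$, then $\eta$ small and $K$ large, proves the lower bound on $\Delta_K$ by continuity of $\Lambda$.

### 4.2 Upper bound on the cost

Fix $p<p'<1$ and put $n=\lfloor p'P\rfloor$. Choose a scalar quantizer with finitely many values $\bar y_1,\dots,\bar y_M$, whose mean squared error on $\mathcal N(0,1)$ is below $(\delta(p)-\delta(p'))/3$.

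An *assignment* gives each episode a symbol in $\{0,1,\dots,M\}$, with exactly $n$ nonzero symbols. Fix an assignment in advance of the data, and fix $\eta'>0$. We claim that for large $K$, with probability at least $1/2$ over $X$, there is a classifier of width $K$ with two properties:

- On the cue of a uniformly chosen episode, it returns the assigned symbol with probability at least $1-\eta'$.
- On a new input, it returns a nonzero symbol with probability at most $e^{-K(\Lambda(p'\alpha,s)-\eta')}$.

To build it, divide the episodes with nonzero symbols into blocks of size $\lfloor\beta N\rfloor$ that share a symbol, omitting at most $M\beta N$ episodes. There are at most $2\alpha/\beta$ blocks. Give each block one neuron, whose weight vector is the sum of its inputs divided by $N\sqrt\beta$.

This neuron's response to a rescaled cue converges in law to a Gaussian of variance $1+s$. The mean is $\beta^{-1/2}$ for episodes in its block and zero for the others. The most active neuron therefore identifies the block, except with probability at most

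$$(4\alpha/\beta)\,e^{-1/(8\beta(1+s))}+o(1).$$

Choose $\beta$ small, independently of $K$.

Use the remaining neurons to apply Theorem 2(ii) to the $n$ episodes with nonzero symbols. The classifier returns $0$ if their response is outside $A$, and otherwise returns the symbol of the most active block. Episodes with symbol $0$ are independent of the weights, so their cues reach $A$ with probability $\gamma(A)$. The expected classification error can thus be made smaller than $\eta'/4$, and Markov's inequality proves the claim.

There are at most $(M+1)^P$ assignments. By (F3), with high probability and for every assignment, $X$ is within Frobenius distance $2\sqrt{P\log(M+1)}$ of a matrix that has such a classifier. All but $\eta P$ rows differ from those of $X$ by a squared distance of at most $4\log(M+1)/\eta$. By (F4) and Jensen's inequality, the classifier's error on the true cues is at most

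$$\eta+(M+1)^{2/(\eta s)}\sqrt{\eta'},$$

which is below $2\eta$ if $\eta'$ is small enough.

Now assign to the $n$ episodes with the largest $\ell_\mu$ the symbols of their quantized outputs. Let $f(x)=\bar y_i$ when the classifier returns $i\ne0$ on $x/\rho$, and let $f(x)=\hat w\cdot x$ otherwise. This student has width $K+1$. Bounding the misclassified cues by Cauchy–Schwarz gives

$$E_m(f)\le\delta(p')+\tfrac13\big(\delta(p)-\delta(p')\big)+C\sqrt\eta+o(1),$$

where $C$ depends on the quantizer but not on $\eta$ or $K$. For small $\eta$, this is below $\delta(p)$. Hölder's inequality gives

$$\Delta(f)\le\mathbb E\Big[\big(\max_i|\bar y_i|+|\hat w\cdot x|\big)^2\,\mathbf 1\{\text{symbol}\ne0\}\Big]\le C_\eta\,e^{-(1-\eta)K(\Lambda(p'\alpha,s)-\eta')}.$$

Taking $p'$ close to $p$, then $\eta$ and $\eta'$ small, and finally $K$ large completes the proof of Theorem 1. ∎
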